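# The convergence rate of iPiasco: a counterexample and a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the main theorem of Ochs, Brox, and Pock on iPiasco, a proximal Heavy-ball method for minimizing a strongly convex sum $f+g$ with $f$ twice continuously differentiable and $g$ convex. The theorem asserts an explicit linear rate $q$. We show that it is false in its stated generality, even if $f$ is quadratic and the iterates converge. We then prove the rate $q$ for all convergent runs, and for all runs started near the minimizer, under one extra hypothesis: the proximal map has directional derivatives at a single point. Every semi-algebraic $g$ has this property. The proof rests on one subgradient inequality and one quadratic identity, and it needs no spectral analysis. Without the extra hypothesis, the same conclusions hold with the rate $q^{2/3}$, and no larger exponent works for all condition numbers. For quadratic $f$, every run converges.

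## 1 Introduction

We are concerned with the problem

$$\min_{x\in X}\ f(x)+g(x)$$

on a Euclidean space $X$. Here $f$ is twice continuously differentiable with $L$-Lipschitz gradient, and $g$ may be non-smooth. Both functions are convex, with moduli $l\ge0$ and $m\ge0$ respectively, and $l+m>0$. Ochs, Brox, and Pock [7] proposed the iteration

$$x^{n+1}=\operatorname{prox}_{\alpha g}\big(x^n-\alpha\nabla f(x^n)+\beta(x^n-x^{n-1})\big),$$

called iPiasco, with the parameters recalled in Algorithm 1. Let $x^*$ be the minimizer, and set

$$z^n:=(x^n-x^*,\,x^{n-1}-x^*),\qquad q:=\frac{\sqrt{L+m}-\sqrt{l+m}}{\sqrt{L+m}+\sqrt{l+m}}.$$

Theorem 1 of [7] takes $x^*=\lim x^n$ and asserts that for every $\varepsilon>0$ there is a constant $c$ with

$$\|z^n\|\le c\,(q+\varepsilon)^n\|z^0\|\qquad\text{for all }n\ge0.\tag{1}$$

We refer to (1) as *rate $q$*. The printed inequality is $\|z^{n+1}\|\le c(q+\varepsilon)^n\|z^n\|$. Its last factor has to be read as $\|z^0\|$ (Example 1), and then it is equivalent to (1).

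Our aim is a simple proof of this theorem. **It cannot be proved at full strength, because it is false.** There are two separate obstacles.

- The iterates need not converge. This phenomenon is known for the Heavy-ball method [5, 4], so $x^n\to x^*$ has to be read as a hypothesis.
- Convergent iterates need not satisfy (1), even for quadratic $f$ in one dimension (Proposition 1).

The argument in [7] derives a one-step estimate $\|z^{n+1}\|\le\sup_t\|A_tz^n\|$ for matrices $A_t$ of spectral radius $q$, and then applies Gelfand's formula. That formula controls the powers of a fixed matrix. An inequality between norms cannot be iterated to produce such powers.

We prove two corrected statements. Both apply to all convergent runs and to all runs started near $x^*$.

- **Theorem 1 keeps the rate $q$.** It adds the hypothesis that $\operatorname{prox}_{\alpha g}$ is directionally differentiable at $x^*-\alpha\nabla f(x^*)$. This covers both imaging applications of [7].
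- **Theorem 2 keeps the hypotheses of [7].** It gives the rate $q^{2/3}$, from every starting point if $f$ is quadratic. The exponent $2/3$ is sharp as $q\to1$ (Proposition 3).

The idea behind Theorem 1 is to test the optimality condition of the proximal step against $x^{n+1}-r^2x^{n-1}$, where $x^*=0$ and $r>q$. The resulting inequality telescopes. This single step replaces the block diagonalization, the discussion of complex eigenvalues, the optimization over $\alpha$, and Gelfand's formula.

## 2 Related Work

For $g=0$, the local rate $q$ is due to Polyak [11], who linearizes at the minimizer and computes a spectral radius. In [6], Liang, Fadili, and Peyré obtain local rates for inertial forward–backward methods when $g$ is partly smooth and the minimizer is non-degenerate. They show that an active manifold is identified, linearize along it, and analyze a spectrum. These are the closest predecessors of Theorem 1 that we know. We also pass to a first-order model, but our model may be non-linear, so that no manifold and no non-degeneracy condition is needed.

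Lessard, Recht, and Packard [5] showed that the Heavy-ball method with Polyak's parameters can cycle. In [4], cycles are also constructed under higher regularity, and in [10] the exact worst-case rate for these parameters on smooth strongly convex functions is determined. Proposition 2 is only a variant of these examples that is easy to check. In Proposition 1 the loss is caused by $g$ alone, and we are not aware of an earlier example of this kind for iPiasco. A different proximal method with a globally optimal rate is given in [12].

The quadratic part of our energy is a damped version of the invariant of the Störmer–Verlet scheme. Orvieto [8] used that invariant to analyze Heavy-ball methods on convex quadratics. Summing exponentially weighted subgradient inequalities between iterates is the Zames–Falb multiplier technique, as used in [5].

The exponent $2/3$ has a known counterpart for the Heavy-ball differential equation. Aujol, Dossal, and Rondepierre [1] proved the corresponding decay estimate. Pasechnyuk-Vilensky and Takáč [9] proved its sharpness for distances and transferred it to explicit momentum methods. They also explain the gap to the quadratic rate by the difference between quadratic and conical growth, which is what separates our two theorems. Proposition 3 uses the same strategy as their lower bounds: a convex function is interpolated along a rotating and shrinking orbit.

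## 3 Preliminaries

We write $g\in\mathscr S_m$ if $g\colon X\to\mathbb R\cup\{+\infty\}$ is proper and lower semi-continuous and $g-\frac m2\|\cdot\|^2$ is convex. We write $f\in\mathscr S^{2,1}_{l,L}(\operatorname{dom}g)$ if $f\in\mathscr S_l$ is twice continuously differentiable with $L$-Lipschitz gradient on $\operatorname{dom}g$. If $l+m>0$, then $f+g$ has a unique minimizer $x^*$, and $-\nabla f(x^*)\in\partial g(x^*)$.

For $G\in\mathscr S_0$, the proximal map is

$$\operatorname{prox}_G(p):=\arg\min_x\ G(x)+\tfrac12\|x-p\|^2.$$

It is non-expansive, and $x=\operatorname{prox}_G(p)$ if and only if $p-x\in\partial G(x)$; see [2].

**Definition 1.** *A pair of maps $P\colon X\to X$, $\Gamma\colon X\to\mathbb R$ is* admissible *if $P$ is non-expansive, $P(0)=0$, and, for all $p,p'\in X$,*

$$0\le\Gamma(p)\le\tfrac12\|p\|^2,\qquad \Gamma(p)+\langle P(p)-p,\ P(p)-P(p')\rangle\le\Gamma(p').\tag{2}$$

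If $G\in\mathscr S_0$ and $G\ge G(0)=0$, then $(\operatorname{prox}_G,\,G\circ\operatorname{prox}_G)$ is admissible. The upper bound on $\Gamma$ follows by comparing with $x=0$ in the definition of the proximal map. The last inequality in (2) is the subgradient inequality.

The following lemma is the classical principle of stability by first approximation.

**Lemma 1.** *Let $0\in Z\subset X^2$, and let $T\colon Z\to Z$ satisfy $T(0)=0$ and $T(z)=T_0(z)+o(\|z\|)$ as $z\to0$. Suppose that $T_0\colon X^2\to X^2$ is Lipschitz continuous and that $\|T_0^n(z)\|\le Cr^n\|z\|$ for all $n$ and $z$, where $0<r<1$. Then for every $s\in(r,1)$ there are $\delta,c>0$ such that*

$$\|T^n(z)\|\le cs^n\|z\|\qquad\text{for all }n\ge0\text{ and all }z\in Z\text{ with }\|z\|\le\delta.$$

*Proof.* Since $T_0$ is Lipschitz continuous, induction gives $T^k(z)=T_0^k(z)+o(\|z\|)$ for each fixed $k$. Choose $N\ge1$ with $Cr^N<s^N$. For $z$ in a small ball around $0$, we then have $\|T^N(z)\|\le s^N\|z\|$, and $\|T^k(z)\|\le(C+1)\|z\|$ for $k<N$. The first bound keeps $T^N(z)$ in the ball, so it can be iterated. The claim follows with $c=(C+1)s^{-N}$. □

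## 4 The algorithm

> **Algorithm 1** (iPiasco [7]).
>
> - *Data:* $f\in\mathscr S^{2,1}_{l,L}(\operatorname{dom}g)$ and $g\in\mathscr S_m$, where $0\le l\le L$, $L>0$, $m\ge0$, and $l+m>0$.
> - *Parameters:*
> $$\alpha=\frac{4}{(\sqrt{L+m}+\sqrt{l+m})^2-4m},\qquad\beta=\frac{(\sqrt{L+m}-\sqrt{l+m})^2}{(\sqrt{L+m}+\sqrt{l+m})^2-4m}.$$
> - *Start:* $x^{-1}=x^0\in\operatorname{dom}g$.
> - *Step* ($n\ge0$): $\ x^{n+1}=\operatorname{prox}_{\alpha g}\big(x^n-\alpha\nabla f(x^n)+\beta(x^n-x^{n-1})\big)$.

The extra hypothesis of Theorem 1 concerns the point $y^*:=x^*-\alpha\nabla f(x^*)$:

$$\lim_{t\downarrow0}\frac{\operatorname{prox}_{\alpha g}(y^*+tp)-\operatorname{prox}_{\alpha g}(y^*)}{t}\quad\text{exists for every }p\in X.\tag{D}$$

The limit is not required to be linear in $p$.

### 4.1 Convergence analysis

We begin by normalizing the iteration. Translate so that $x^*=0$. The map $\operatorname{prox}_{\alpha g}$ ignores components orthogonal to the span of $\operatorname{dom}g$, so we may replace $X$ by this span. Then the interior of $\operatorname{dom}g$ is dense in $\operatorname{dom}g$, and by continuity $lI\preceq\nabla^2f\preceq LI$ on all of $\operatorname{dom}g$.

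With $\sigma:=\frac14(\sqrt{L+m}+\sqrt{l+m})^2$, the parameters satisfy

$$\frac1\alpha=\sigma-m,\qquad\frac\beta\alpha=\sigma q^2,\qquad\frac{1+\beta}\alpha=\frac{L+l}2,\qquad\frac{L-l}2=2\sigma q.$$

Define $G$, $S$, and $e$ by

$$\begin{aligned}\sigma G(x)&:=g(x)-g(0)+\langle\nabla f(0),x\rangle-\tfrac m2\|x\|^2,\\ \sigma S&:=\tfrac{L+l}2I-\nabla^2f(0),\\ \sigma e(x)&:=\nabla f(0)+\nabla^2f(0)x-\nabla f(x).\end{aligned}$$

Then $G\in\mathscr S_0$ and $0\in\partial G(0)$, so $G\ge G(0)=0$. The matrix $S$ is symmetric with $\|S\|\le2q$, and $e(x)=o(\|x\|)$.

Since $\partial g(x)=\sigma\partial G(x)-\nabla f(0)+mx$, a comparison of the optimality conditions gives

$$\operatorname{prox}_{\alpha g}(y^*+\alpha\sigma p)=\operatorname{prox}_G(p).\tag{3}$$

The argument of the proximal map in Algorithm 1 equals $y^*+\alpha\sigma\,(Sx^n-q^2x^{n-1}+e(x^n))$. Hence $z^{n+1}=T(z^n)$ on $Z:=(\operatorname{dom}g)^2$, where

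$$T(v,w):=\big(\operatorname{prox}_G(Sv-q^2w+e(v)),\ v\big).\tag{4}$$

If $l=L$, then $q$, $S$, and $e$ vanish, and $x^1=x^*$. From now on we exclude this trivial case, so that $0<q<1$.

For a non-expansive map $P$, we compare $T$ with the Lipschitz continuous map

$$T_P(v,w):=\big(P(Sv-q^2w),\ v\big).$$

The next lemma is the core of the proof.

**Lemma 2.** *Let $(P,\Gamma)$ be admissible, with $P(tp)=tP(p)$ and $\Gamma(tp)=t^2\Gamma(p)$ for all $t>0$ and $p\in X$. Then for every $r>q$ there is $C=C(q,r)$ such that $\|T_P^n(z)\|\le Cr^n\|z\|$ for all $n$ and $z$.*

*Proof.* Write $T_P^n(z)=(x^n,x^{n-1})$. For $n\ge1$, put $p^n:=Sx^{n-1}-q^2x^{n-2}$ and $\gamma_n:=\Gamma(p^n)$, so that $x^n=P(p^n)$. Let $n\ge2$ and $(u,v,w):=(x^{n+1},x^n,x^{n-1})$. Inequality (2) with $p=p^{n+1}$ and $p'=r^2p^{n-1}$ reads

$$\gamma_{n+1}+\langle u-Sv+q^2w,\ u-r^2w\rangle\le r^4\gamma_{n-1}.\tag{5}$$

Set $a:=\frac12(1+q^2/r^2)<1$ and

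$$Q(u,v):=a\big(\|u\|^2+r^2\|v\|^2\big)-\langle Sv,u\rangle.$$

Expanding both sides and using the symmetry of $S$, we find

$$\langle u-Sv+q^2w,\ u-r^2w\rangle=Q(u,v)-r^2Q(v,w)+(1-a)\|u-r^2w\|^2.\tag{6}$$

By (5) and (6), the energy

$$E_n:=Q(x^n,x^{n-1})+\gamma_n+r^2\gamma_{n-1}\tag{7}$$

satisfies $E_{n+1}\le r^2E_n$ for $n\ge2$. From $\|S\|\le2q$ we get $\langle Sv,u\rangle\le\frac qr(\|u\|^2+r^2\|v\|^2)$, and therefore

$$\tfrac12\big(1-\tfrac qr\big)^2\big(\|x^n\|^2+r^2\|x^{n-1}\|^2\big)\le E_n\le r^{2n-4}E_2.$$

Finally, $\|x^k\|\le\|p^k\|$ and $\gamma_k\le\frac12\|p^k\|^2$ for $k=1,2$. Thus $\|x^1\|^2$ and $E_2$ are bounded by a constant times $\|z\|^2$. □

We can now prove the corrected main theorem.

**Theorem 1.** *Let $(x^n)$ be generated by Algorithm 1, assume (D), and let $\varepsilon>0$.*

1. *There are $\delta,c>0$ such that (1) holds for every starting point with $\|x^0-x^*\|\le\delta$.*
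2. *If $x^n\to x^*$, then (1) holds with a constant $c$ that may also depend on $x^0$.*

*Proof.* We may assume $q+\varepsilon<1$. By (D) and (3), we can define

$$P(p):=\lim_{t\downarrow0}\frac{\operatorname{prox}_G(tp)}t,\qquad\Gamma(p):=\limsup_{t\downarrow0}\frac{G(\operatorname{prox}_G(tp))}{t^2}.$$

For each $t>0$, the two quotients form an admissible pair. The inner product in (2) converges as $t\downarrow0$, so $(P,\Gamma)$ is admissible too. By construction, it has the homogeneity required in Lemma 2.

Non-expansive maps that converge pointwise converge uniformly on the unit sphere. Hence $\operatorname{prox}_G(p)=P(p)+o(\|p\|)$, and (4) gives $T(z)=T_P(z)+o(\|z\|)$. Lemmas 2 and 1 with $r=q+\varepsilon/2$ and $s=q+\varepsilon$ prove the first claim.

If $x^n\to x^*$, then some $z^n$ lies in the ball provided by Lemma 1, so $\|z^n\|=O((q+\varepsilon)^n)$. This gives (1) if $z^0\ne0$. If $z^0=0$, then all $z^n$ vanish. □

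Without (D), we lose the homogeneity used in (5). Convexity still gives $G(r^4w)\le r^4G(w)$, so we test against $u-r^4w$ instead.

**Theorem 2.** *Without assumption (D), both claims of Theorem 1 hold with $q^{2/3}$ in place of $q$ in (1). If $f$ is quadratic, then for every starting point*

$$\|z^n\|\le c\,q^{2n/3}\|z^0\|\qquad\text{for all }n\ge0,$$

*where $c$ depends only on $q$.*

*Proof.* Let $r:=q^{2/3}$, $P:=\operatorname{prox}_G$, and $\Gamma:=G\circ P$. We keep the notation from the proof of Lemma 2, so that $\gamma_n=G(x^n)$. Since $q^2=r^3$, the subgradient inequality at $u$ gives

$$\gamma_{n+1}+\langle u-Sv+r^3w,\ u-r^4w\rangle\le G(r^4w)\le r^4\gamma_{n-1}.$$

With $\mu:=\frac12r(1-r)$, we now use the quadratic forms

$$\begin{aligned}Q(u,v)&:=(1-\mu)\|u\|^2+r^2(r^3+\mu)\|v\|^2-\tfrac12(1+r^2)\langle Sv,u\rangle,\\ R(u,v)&:=r\|u\|^2+2r^2(1+r^2)\|v\|^2-(1+r)\langle Sv,u\rangle.\end{aligned}$$

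In place of (6), expansion yields

$$\langle u-Sv+r^3w,\ u-r^4w\rangle=Q(u,v)-r^2Q(v,w)+\tfrac12(1-r)\,R(u+r^2w,v).$$

A form $a_1\|u\|^2+a_2\|v\|^2-a_3\langle Sv,u\rangle$ with $a_1,a_2>0$ is positive definite, uniformly in $\|S\|\le2q$, if $a_1a_2-a_3^2r^3>0$. For $Q$ and $R$, this number equals

$$\tfrac14r^3(1-r)^2(1-r+r^2)\qquad\text{and}\qquad r^3(1-r)^2,$$

respectively. So both forms are positive definite, and the energy (7) again satisfies $E_{n+1}\le r^2E_n$ for $n\ge2$. As in Lemma 2, we obtain $\|T_P^n(z)\|\le C(q)\,r^n\|z\|$.

If $f$ is quadratic, then $e=0$ and $T=T_P$. In general, $T(z)=T_P(z)+o(\|z\|)$, and we conclude with Lemma 1 as before. □

Condition (D) holds for most functions $g$ that are used in practice.

**Corollary 1.** *Let $g$ be semi-algebraic, or twice continuously differentiable near $x^*$. Then (D) holds, and Theorem 1 applies. If $f$ is also quadratic, then (1) holds for every starting point, with $c$ allowed to depend on $x^0$.*

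*Proof.* In the differentiable case, apply the inverse function theorem to $I+\alpha\nabla g$.

In the semi-algebraic case, we use two standard facts [3]. Sets defined from semi-algebraic sets by first-order formulas are semi-algebraic, and a semi-algebraic function on $(0,1)$ is monotone near $0$. By the first fact, each coordinate of the quotient in (D) is a semi-algebraic function of $t$. It is bounded by $\|p\|$, so it converges by the second.

For quadratic $f$, Theorem 2 gives $x^n\to x^*$. □

*Remark 1.* In the dual Huber–ROF model and in the inpainting problem of [7], $f$ is quadratic and $g$ is semi-algebraic. The rate $q$ is therefore valid for both problems, from every starting point.

### 4.2 Worst-case analysis

We now show that the restrictions in Theorems 1 and 2 cannot simply be dropped. In some of the examples, one of the bounds $l$, $L$ is not attained by $f$. This is immaterial, since one can add a decoupled quadratic coordinate with the missing curvature and start it at $0$.

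*Example 1.* Let $X=\mathbb R$, $f(x)=\frac l2x^2$, $g(x)=\frac m2x^2$, and $x^0=1$. Then $x^{n+1}=2qx^n-q^2x^{n-1}$, so

$$x^n=(1+(1-q)n)\,q^n.$$

Hence (1) fails for $\varepsilon=0$, and the rate in Theorem 1 is optimal. Moreover, $\|z^{n+1}\|/\|z^n\|\to q>0$, which rules out the inequality as printed in [7].

#### 4.2.1 Convergent iterates that miss the rate

**Proposition 1.** *There are a quadratic $f$ and a finite convex $g$ on $\mathbb R$ for which Algorithm 1 converges to $x^*$, but for all small $\varepsilon>0$ no constant $c$ satisfies (1). The starting point can be taken arbitrarily close to $x^*$.*

*Proof.* Take $l=1$, $L=4$, and $m=0$, so that $\alpha=\frac49$, $\beta=\frac19$, and $q=\frac13$. Let $f(x)=2x^2$. Let $g$ be the continuous convex function that vanishes on $(-\infty,0]$ and has slope $25^k$ on $(25^{k-1},25^k)$ for each $k\in\mathbb Z$. Then $x^*=0$, and with $\pi:=\operatorname{prox}_{\alpha g}$ the iteration is

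$$x^{n+1}=\pi\big(-\tfrac19(6x^n+x^{n-1})\big).$$

We have $\pi(p)=p$ for $p\le0$. Since $\partial g(\frac1{25})=[\frac1{25},1]$, we also have $\pi(p)=\frac1{25}$ for

$$p\in\tfrac1{25}+\tfrac49\big[\tfrac1{25},1\big]=\big[\tfrac{117}{2025},\tfrac{981}{2025}\big].$$

Starting from $x^{-1}=x^0=1$, we obtain

$$x^1=\pi\big(-\tfrac79\big)=-\tfrac79,\qquad x^2=\pi\big(\tfrac{825}{2025}\big)=\tfrac1{25},\qquad x^3=\pi\big(\tfrac{121}{2025}\big)=\tfrac1{25}.$$

Thus $z^3=z^0/25$. From $g(x/25)=g(x)/25^2$ it follows that $\pi(p/25)=\pi(p)/25$, and hence $z^{n+3}=z^n/25$ for all $n$. The iterates converge with the exact rate $25^{-1/3}$, which exceeds $q=27^{-1/3}$. The same holds for every starting point $x^0=25^{-k}$. □

#### 4.2.2 Iterates that do not converge

**Proposition 2** (cf. [5, 4]). *For $l=1$, $L=49$, $m=0$, and $g=0$, there is $f\in\mathscr S^{2,1}_{1,49}(\mathbb R)$ on which Algorithm 1 cycles.*

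*Proof.* The iteration is $16x^{n+1}=25x^n-9x^{n-1}-f'(x^n)$. Prescribe

$$f'(0)=-144,\qquad f'(9)=-127,\qquad f'(16)=202,\qquad f'(22)=213.$$

The successive difference quotients $\frac{17}9$, $47$, and $\frac{11}6$ lie in $(1,49)$. Hence there is a continuous function $f''\colon\mathbb R\to[1,49]$ with these averages on the three intervals, and integration gives $f$. From $x^{-1}=x^0=0$, the next iterates are $9,22,16,0,0$, so $z^5=z^0$. □

*Remark 2.* For this $f$, the constant in the second claim of Theorem 1 must depend on $x^0$. The set of starting points with $x^n\to x^*$ is non-empty, and it is open because Lemma 1 provides an attracting ball. If (1) held on this set with a single $c$ and $q+\varepsilon<1$, the set would also be closed, by continuity. It would then be all of $\mathbb R$, which the cycle excludes.

#### 4.2.3 Sharpness of the exponent 2/3

**Proposition 3.** *Let $\frac23<\kappa<1$ and $m=0$, and let $L/l$ be sufficiently large. Then there are a dimension $K$, a finite convex $g$ on $\mathbb R^K$, and a point $x^0\ne x^*$ such that Algorithm 1 with $f=\frac L2\|\cdot\|^2$ satisfies*

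$$\|x^n-x^*\|=q^{\kappa n}\|x^0-x^*\|\qquad\text{for all }n\ge0.$$

*Proof.* For $g=G/\alpha$, the iteration is $x^n=\operatorname{prox}_G(-2qx^{n-1}-q^2x^{n-2})$. We prescribe an orbit made of shifted hat functions and fit a convex $G$ to it.

*Step 1: the hat function.* Since $\kappa>\frac23$, we can fix an integer $N\ge5$ with

$$(1-\kappa)(4N-3)<\kappa(2N-3).\tag{8}$$

Let $\varphi(i):=\max(N-|i|,0)$ for $i\in\mathbb Z$, and let $A_j:=\sum_i\varphi(i)\varphi(i+j)$. The sequence $\Delta_j:=2A_j-A_{j-1}-A_{j+1}$ is the autocorrelation of the increments of $\varphi$. These are $N$ entries $+1$ followed by $N$ entries $-1$, so

$$\Delta_j=2N-3|j|\quad(|j|\le N),\qquad\Delta_j=\min(|j|-2N,0)\quad(|j|\ge N).$$

We have $A_0\ge N^2$, $A_0-A_1=N$, and $A_0-A_2=4N-3$. For $j\ge0$, the difference $A_j-A_{j+1}=N+\Delta_1+\dots+\Delta_j$ first increases and then decreases to $0$. Thus $A_j$ is non-increasing for $j\ge0$.

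*Step 2: two families of inequalities.* Put $r:=q^\kappa$ and $\theta:=q/r$. For $j\in\mathbb Z$ and $k\ge1$, define

$$d_j:=(-1)^j\big(2\theta A_{j+1}-A_j-\theta^2A_{j+2}\big),\qquad b_k:=(-r)^k\big(rA_{k-1}-(2q+q^2)A_k\big).$$

We claim that, for $q<1$ close to $1$,

$$0<d_0<b_1,\qquad d_j<d_0r^j\quad(j\ne0),\qquad b_k<b_1-d_0\quad(k\ge2).\tag{9}$$

Both sequences vanish outside a fixed finite set, so these are finitely many conditions. All but the one for $j=-2$ hold strictly at $q=1$, and hence nearby:

- At $q=1$ we have $d_j=(-1)^j\Delta_{j+1}$. So $d_0=2N-3$, while $d_j\le\max(2N-6,N)$ for $j\notin\{0,-2\}$.
- At $q=1$ we have $b_1-d_0=2A_0-5N+3>A_0$. For even $k$, $b_k\le A_0$. For odd $k\ge3$, $b_k\le2A_2=2A_0-8N+6$.

For $j=-2$, we use $d_{-2}-d_0=(1-\theta^2)(A_0-A_2)$. The condition becomes

$$(1-\theta^2)(4N-3)<(r^{-2}-1)\,d_0.$$

After division by $2(1-q)$, the two sides tend to those of (8) as $q\to1$. This proves (9).

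Fix such a $q$. By (9), there is $\eta\in(0,d_0/2]$ with

$$d_j\le(d_0-\eta)r^j+\eta r^{-j}\qquad\text{for all }j\in\mathbb Z.\tag{10}$$

*Step 3: interpolation.* Choose $K\ge4N+4$ with $4A_0r^{K/2}<\min(\eta,\,b_1-d_0)$. Let $y^n\in\mathbb R^K$ be the hat $\varphi$ centered at $n$, with indices taken modulo $K$. Then $\langle y^n,y^k\rangle=A_{k-n}$ for $|k-n|\le K/2+2$.

Put $x^n:=(-r)^ny^n$ for $n\ge0$, and $x^{-1}:=x^0$. For $n\ge1$, define

$$\xi^n:=-(x^n+2qx^{n-1}+q^2x^{n-2}),\qquad\ell_n(x):=(d_0-\eta)r^{2n}+\langle\xi^n,x-x^n\rangle.$$

We show that $\ell_n(x^k)\le\ell_k(x^k)$ for all $n,k\ge1$.

Let $n\ge2$ and $j:=k-n$. If $|j|\le K/2$, then $\langle\xi^n,x^k\rangle=r^{n+k}d_j$. In particular $\langle\xi^n,x^n\rangle=r^{2n}d_0$, so for every $k$ the desired inequality is

$$r^{-n-k}\langle\xi^n,x^k\rangle\le(d_0-\eta)r^j+\eta r^{-j}.$$

For $|j|\le K/2$, this is (10). Otherwise, the left side is at most $4A_0$ and the right side is at least $\eta r^{-K/2}>4A_0$.

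Let $n=1$ and $k\ge2$. The number $\langle\xi^1,x^k\rangle$ equals $b_k$ if $k\le K/2$, and it is at most $4A_0r^{K/2}$ otherwise. In both cases it is less than $b_1-d_0$. Since $\langle\xi^1,x^1\rangle=b_1$, we get $\ell_1(x^k)<0<\ell_k(x^k)$.

The function $G:=\sup_{n\ge1}\ell_n$ is convex, and it is finite because the coefficients of the $\ell_n$ are bounded. We have shown that $G(x^n)=\ell_n(x^n)$, so $\xi^n\in\partial G(x^n)$. This says that $(x^n)$ is the sequence generated by Algorithm 1. Letting $n\to\infty$ gives $0\in\partial G(0)$, so $x^*=0$. Finally, $\|x^n\|=r^n\|x^0\|$. □

## 5 Conclusions

The main theorem of [7] does not hold for arbitrary convex $g$, even along convergent runs. It does hold along convergent runs, and near the minimizer, if the proximal map is directionally differentiable at one point. In that case it follows from a single telescoping inequality. For arbitrary convex $g$, the same method gives the rate $q^{2/3}$ for such runs, and for all runs if $f$ is quadratic.

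The exponent $2/3$ is sharp in the limit of large condition numbers, with the dimension allowed to grow. We have not determined the exact worst-case rate for a fixed condition number or in a fixed dimension.
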